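\documentclass[11pt]{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\PROS}{\mathrm{PROS}}
\newcommand{\SRS}{\mathrm{SRS}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\MISE}{MISE}

\begin{document}

\title{A Short Proof of the Error Reduction in Density Estimation from Partially Rank-Ordered Set Samples, With a Corrected Rate Under Perfect Subsetting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the comparison, due to Nazari, Jafari Jozani and Kharrati-Kopaei, between kernel density estimates based on partially rank-ordered set (PROS) samples and on simple random samples. With sample size $N$ and bandwidth $h$, the PROS design lowers the mean integrated square error by $\Delta/N+O(h^2/N)$, where $\Delta\ge0$ is explicit. We prove this by decomposing a variance twice, once over a random subset label and once over a random shift drawn from the kernel. No Taylor expansion is needed. The remainder is itself an integrated variance, which gives its sign and a sharp bound valid for all $N$ and $h$. One square integrable derivative of the density suffices, and the misplacement probabilities are arbitrary. We also show that, for a perfect design with $n$ subsets of fixed size $m$, the constant $\Delta$ grows like $\sqrt{nm}$, and not like $\sqrt{n/m}$ as originally stated.
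\end{abstract}

\section{Introduction}

Kernel estimates are a standard way to learn the shape of a population without a parametric model. Under simple random sampling (SRS), their mean integrated square error (MISE) is a textbook subject (e.g., Silverman, 1986). When units are expensive to measure but cheap to compare, a rank-based design can make better use of the same number of measurements. The best known is ranked set sampling (RSS), which goes back to McIntyre (1952). Takahasi and Wakimoto (1968) and Dell and Clutter (1972) showed that it reduces the variance of a sample mean, and Chen (1999) obtained the corresponding results for kernel estimates. The partially rank-ordered set (PROS) design of Ozturk (2011) asks the ranker only to sort each set into ordered subsets.

Nazari, Jafari Jozani and Kharrati-Kopaei (2014), henceforth NJK, extended Chen's results to imperfect PROS samples.\footnote{Statement numbers, and the correction in Section 3.2, refer to the arXiv version of NJK. We have not checked whether the journal version differs.} Their main result is the comparison with SRS. Its pointwise form (their Theorem 2) says that the mean is unchanged and the variance is reduced. Its integrated form (their Theorem 3) says that, for a sufficiently smooth density $f$,
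\begin{equation}\label{target}
\MISE(\hat f_{\PROS})=\MISE(\hat f_{\SRS})-\frac1N\Delta(f,n)+O\Bigl(\frac{h^2}{N}\Bigr),
\end{equation}
with $\Delta(f,n)$ as in \eqref{delta} below. Theirs is the only proof we know. It quotes a variance formula from Ozturk (2011), expands the density of each order statistic to second order, recombines and squares the expansions, and integrates over the real line. The last step also needs an integrable bound on the pointwise remainders, which is not supplied.

In this paper, we replace the expansions by an identity. Smoothing a function $g$ with the kernel gives $\E g(x-hV)$, where $V$ is drawn from the kernel. The square of this mean is a second moment minus a variance. By translation invariance, the second moment integrates to exactly $\int g^2$, and this produces $\Delta(f,n)$. The variance is the remainder, and it is of order $h^2$ because the shift is of order $h$. Thus no second derivative, cancellation of first-order terms or domination argument is required.

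The ingredients are classical. The pointwise comparison is the stratification argument of Takahasi and Wakimoto (1968), which we include in full and do not claim as new. For SRS, the use of exact MISE formulas in place of expansions goes back at least to Watson and Leadbetter (1963); see Hjort and Ushakov (1999) for finite-sample bounds by Fourier methods. Gin\'e and Nickl (2008), in estimating $\int f^2$, use the related fact that the smoothing error of a quadratic functional has twice the order of the available smoothness. Our contribution is to identify the remainder in \eqref{target} as a variance, and to correct the rate that NJK give for perfect designs.

Section 2 describes the design and proves the one preliminary fact that we need. Section 3.1 contains the proof of the main result. Section 3.2, on which that proof does not depend, treats perfect subsetting. Section 4 works out an example in closed form.

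\section{Background and preliminary results}

We begin with the sampling model and then find the distribution of a measured unit.

\subsection{The PROS design}

Let $s=nm$, and split the ranks $1,\dots,s$ into the subsets $d_j=\{(j-1)m+1,\dots,jm\}$, $j=1,\dots,n$. Write $D=\{d_1,\dots,d_n\}$. Subsetting errors are described by a doubly stochastic matrix $\balpha=(\alpha_{d_j,d_l})$. An observation $X_{[d_j]}$ from the $j$-th judgment subset is modelled as follows. Draw $s$ independent units from the population. Independently, choose $l$ with probability $\alpha_{d_j,d_l}$, and then a rank uniformly from $d_l$. Measure the unit with that rank.

A cycle consists of one observation for each $j$, each from a fresh set. After $L$ cycles we have $N=nL$ independent observations $X_{[d_j]i}$, which form a $\PROS_{\balpha}(n,L,s,D)$ sample. The design is perfect if $\balpha={\bf I}$, and it is RSS if $m=1$.

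\subsection{Notation and a preliminary result}

The population has density $f$ and distribution function $F$, and $X_{[d_j]}$ has density $f_{[d_j]}$. Put
\[
g_j=f_{[d_j]}-f .
\]
We write $i_k(g)=\int x^kg(x)\,dx$ and $\|g\|^2=i_0(g^2)$. As in NJK, the kernel $K$ is a symmetric density with $i_0(K^2)<\infty$ and $i_2(K)<\infty$. We set $K_h(x)=K(x/h)/h$ and let $V$ be a random variable with density $K$.

Let $H^1$ be the class of locally absolutely continuous functions $g$ with $g,g'\in L^2(\mathbb R)$. Such a function is bounded and vanishes at infinity, since both $g^2$ and $(g^2)'=2gg'$ are integrable. Finally, for a binomial variable $Y\sim B(s-1,p)$, define the polynomials
\[
w_j(p)=\sum_{l=1}^n\alpha_{d_j,d_l}\,\P\{1+Y\in d_l\},\qquad 0\le p\le1 .
\]
The density formula below is known (NJK; Hatefi and Jafari Jozani, 2015).

\begin{lemma}\label{mix}
We have $f_{[d_j]}=nf\,w_j(F)$ and $\sum_jg_j=0$. If $f$ belongs to $L^2$, or to $H^1$, then so does every $g_j$.
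\end{lemma}

\begin{proof}
A unit with value $x$ has rank $1+Y$, where $Y\sim B(s-1,F(x))$, so it is measured with probability $w_j(F(x))/m$. Summing over the $s$ units gives the formula. The columns of $\balpha$ sum to one, so $\sum_jw_j=1$ and $\sum_jg_j=0$. The last claim follows from $0\le f_{[d_j]}\le nf$ and, for $f\in H^1$, from $f_{[d_j]}'=nf'w_j(F)+nf^2w_j'(F)$ and the boundedness of $f$.
\end{proof}

Since $\sum_jg_j=0$, the constant in \eqref{target} can be written, for $f\in L^2$, as
\begin{equation}\label{delta}
\Delta(f,n):=\int\Bigl[\frac1n\sum_{j=1}^nf_{[d_j]}^2(x)-f^2(x)\Bigr]dx=\frac1n\sum_{j=1}^n\|g_j\|^2 .
\end{equation}

\section{Kernel density estimation from PROS samples}

We now compare the two estimates
\[
\hat f_{\PROS}(x)=\frac1N\sum_{i=1}^L\sum_{j=1}^nK_h(x-X_{[d_j]i})
\quad\text{and}\quad
\hat f_{\SRS}(x)=\frac1N\sum_{i=1}^NK_h(x-X_i),
\]
where $X_1,\dots,X_N$ are independent with density $f$. The criterion is $\MISE(\hat f)=\int\E(\hat f(x)-f(x))^2dx$.

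\subsection{Main results}

Fix $x$, let $X$ have density $f$, and put $\mu_K=\E K_h(x-X)$ and $\mu_{K[d_j]}=\E K_h(x-X_{[d_j]})$. The first statement is Theorem 2 of NJK. Its only hypothesis is that the variances exist.

\begin{theorem}\label{point}
Under a $\PROS_{\balpha}(n,L,s,D)$ design, if $\E K_h^2(x-X)<\infty$, then
\begin{itemize}
\item[(i)] $\E\hat f_{\PROS}(x)=\E\hat f_{\SRS}(x)=\mu_K$;
\item[(ii)] $\var\hat f_{\PROS}(x)=\var\hat f_{\SRS}(x)-\frac1{Nn}\sum_{j=1}^n(\mu_{K[d_j]}-\mu_K)^2$;
\item[(iii)] for fixed $h$, as $L\to\infty$, $\hat f_{\PROS}(x)$ is asymptotically normal with this mean and variance.
\end{itemize}
\end{theorem}

\begin{proof}
Let $J$ be uniform on $\{1,\dots,n\}$ and independent of the sample. By Lemma \ref{mix} we may take $X=X_{[d_J]1}$. With $\xi=K_h(x-X)$, both estimates have mean $\E\xi$, and
\[
N\var\hat f_{\SRS}(x)=\var\xi=\E\var(\xi\mid J)+\var\E(\xi\mid J)
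=N\var\hat f_{\PROS}(x)+\frac1n\sum_{j=1}^n(\mu_{K[d_j]}-\mu_K)^2 .
\]
Part (iii) is the central limit theorem for the $L$ independent and identically distributed cycle averages.
\end{proof}

The second statement is Theorem 3 of NJK, with the remainder made explicit.

\begin{theorem}\label{main}
Under a $\PROS_{\balpha}(n,L,s,D)$ design with $f\in L^2$, for every $L$ and every $h>0$,
\begin{equation}\label{exact}
\MISE(\hat f_{\PROS})=\MISE(\hat f_{\SRS})-\frac{\Delta(f,n)}N+\frac{R_h}N,
\qquad R_h=\frac1n\sum_{j=1}^n\int\var g_j(x-hV)\,dx .
\end{equation}
If every $g_j$ belongs to $H^1$, and in particular if $f\in H^1$, then
\begin{equation}\label{bound}
0\le R_h\le h^2\,i_2(K)\,\Gamma,\qquad\text{where }\ \Gamma=\frac1n\sum_{j=1}^n\|g_j'\|^2 ,
\end{equation}
and so \eqref{target} holds.
\end{theorem}

\begin{proof}
Since $\int\E K_h^2(x-X)\,dx=\|K\|^2/h$, both MISEs are finite and Theorem \ref{point} applies at almost every $x$. The biases agree, and $\mu_{K[d_j]}-\mu_K=\E g_j(x-hV)$. Hence
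\begin{align*}
N\bigl[\MISE(\hat f_{\SRS})-\MISE(\hat f_{\PROS})\bigr]
&=\frac1n\sum_{j=1}^n\int\bigl[\E g_j(x-hV)\bigr]^2dx\\
&=\frac1n\sum_{j=1}^n\E\int g_j^2(x-hV)\,dx-R_h=\Delta(f,n)-R_h ,
\end{align*}
by translation invariance and \eqref{delta}. This is \eqref{exact}. A variance is at most the mean square deviation from any constant. So, for $g\in H^1$, the Cauchy--Schwarz inequality and Tonelli's theorem give
\begin{align*}
\int\var g(x-hV)\,dx&\le\int\E\bigl[g(x-hV)-g(x)\bigr]^2dx\\
&\le\E\Bigl[h^2V^2\int_0^1\!\!\int g'(x-uhV)^2\,dx\,du\Bigr]=h^2i_2(K)\|g'\|^2 .
\end{align*}
Averaging over $g=g_1,\dots,g_n$ gives \eqref{bound}.
\end{proof}

This completes the proof of the main result. Theorem \ref{main} also shows that the gain over SRS lies between $0$ and $\Delta(f,n)/N$ at every bandwidth. The following remarks concern the scope of the two theorems and are not needed for their proofs.

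\begin{remark}
NJK do not specify how smooth $f$ must be. For $f\in L^2$, the condition that every $g_j$ lie in $H^1$ is necessary for \eqref{target}, so Theorem \ref{main} covers every case in which the expansion is true. To see this, let $\varphi$ be the characteristic function of $V$ and $\tilde g_j$ the Fourier transform of $g_j$. By Plancherel's theorem,
\[
\frac{R_h}{h^2}=\frac1{2\pi n}\sum_{j=1}^n\int\frac{1-|\varphi(ht)|^2}{h^2}\,|\tilde g_j(t)|^2dt .
\]
The fraction in the integrand is nonnegative and tends to $i_2(K)t^2$ as $h\to0$. By Fatou's lemma, $R_h=O(h^2)$ forces $t\tilde g_j(t)\in L^2$, that is, $g_j\in H^1$ after a change on a null set. Fatou's lemma and \eqref{bound} then give $R_h/h^2\to i_2(K)\Gamma$, so the constant in \eqref{bound} is sharp.
\end{remark}

\begin{remark}
Asymptotic normality persists when $h\to0$ and $Nh\to\infty$, provided that $f$ is bounded, and is continuous and positive at $x$. The summands $K_h(x-X_{[d_j]i})$ are nonnegative with means at most $n\sup f$. By Lemma \ref{mix}, the variance $\sigma^2$ of their sum is asymptotic to $Nf(x)\|K\|^2/h$. For large $N$, the Lindeberg ratio at level $\varepsilon$ is therefore at most
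\[
\frac N{\sigma^2}\,\E\bigl[\xi^2I(\xi>\varepsilon\sigma)\bigr]\le\frac{N\sup f}{h\sigma^2}\int_{\{K>\varepsilon h\sigma\}}K^2(v)\,dv ,
\]
which tends to zero because $h\sigma\to\infty$.
\end{remark}

\subsection{The rate of reduction under perfect subsetting}

Suppose now that $\balpha={\bf I}$. Put $\psi(p)=f(F^{-1}(p))$ and $Q(p)=\sum_jw_j^2(p)$, and let
\[
\delta(f^2)=\int_{\{0<F<1\}}\frac{f^2(x)\,dx}{\sqrt{4\pi F(x)(1-F(x))}}=\int_0^1\frac{\psi(p)\,dp}{\sqrt{4\pi p(1-p)}} .
\]
By Lemma \ref{mix} and \eqref{delta},
\begin{equation}\label{deltaQ}
\Delta(f,n)+i_0(f^2)=n\int_0^1\psi(p)Q(p)\,dp .
\end{equation}

Theorem 4 of NJK approximates $\Delta(f,n)$ by $\sqrt{n/m}\,\delta(f^2)-i_0(f^2)$. This cannot hold in general, since the expression approaches $-i_0(f^2)$ as $m$ grows, whereas $\Delta(f,n)\ge0$. The error lies in their Lemma 3, which equates $Q(p)$ with $\P\{Y=Z\}$ for independent $Y,Z\sim B(s-1,p)$. In fact $Q(p)$ is the probability that $1+Y$ and $1+Z$ fall in the same subset. The two agree when $m=1$, the case of Chen (1999), but otherwise a factor of about $m$ is lost.

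The next lemma restores this factor. Its proof uses the standard Parseval representation of a sum of squared binomial probabilities. Throughout, $C$ denotes an absolute constant, and $\rho(t)=\min(t^{-1/2},t^{-3/2})$.

\begin{lemma}\label{local}
For $0<p<1$ and $\lambda=4sp(1-p)$,
\[
\Bigl|Q(p)-\frac m{\sqrt{\pi\lambda}}\Bigr|\le Cm^3\rho(\lambda).
\]
\end{lemma}

\begin{proof}
For $\lambda\le1$ this follows from $0\le Q\le1$, so let $\lambda>1$. Put $b_k=\P\{1+Y=k\}$ for $k\in\mathbb Z$, and let $S=\sum_kb_k^2$ and $T=\sum_k(b_{k+1}-b_k)^2$. Expanding the squares gives
\[
mS-Q(p)=\sum_{j=1}^n\ \sum_{k,l\in d_j,\ k<l}(b_k-b_l)^2 .
\]
For $k,l\in d_j$ we have $(b_k-b_l)^2\le m\sum_{i\in d_j}(b_{i+1}-b_i)^2$, so $0\le mS-Q(p)\le m^3T$. It remains to show that $T$ and $|S-(\pi\lambda)^{-1/2}|$ are at most $C\lambda^{-3/2}$.

Let $a=4p(1-p)$ and $u=|1-p+pe^{2i\theta}|^2=1-a\sin^2\theta$. By Parseval's identity,
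\[
S=\frac2\pi\int_0^{\pi/2}u^{s-1}d\theta,\qquad T=\frac8\pi\int_0^{\pi/2}u^{s-1}\sin^2\theta\,d\theta .
\]
Put $v=e^{-a\theta^2}$ and $c=4/\pi^2$. On $[0,\pi/2]$, both $u$ and $v$ lie in $[0,e^{-ca\theta^2}]$, and $ca\theta^2\le1$. Thus $\max(u,v)^{s-1}\le e^{1-c\lambda\theta^2}$, which gives the bound on $T$. Next, $|u-v|\le a\theta^4/3+a^2\theta^4/2\le a\theta^4$, so
\[
|u^{s-1}-e^{-\lambda\theta^2}|\le u^{s-1}(1-u)+|u^s-v^s|\le(\theta^2+\lambda\theta^4)\,e^{1-c\lambda\theta^2}.
\]
The integral of the right side is at most $C\lambda^{-3/2}$. So is $\int_{\pi/2}^\infty e^{-\lambda\theta^2}d\theta\le\int_0^\infty\theta^2e^{-\lambda\theta^2}d\theta$. Since $\frac2\pi\int_0^\infty e^{-\lambda\theta^2}d\theta=(\pi\lambda)^{-1/2}$, the bound on $S$ follows.
\end{proof}

\begin{theorem}\label{rate}
Let $f\in H^1$. There is a sequence $\varepsilon_s\to0$, depending only on $f$, such that every $\PROS_{\bf I}(n,L,s,D)$ design satisfies
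\[
\MISE(\hat f_{\PROS})=\MISE(\hat f_{\SRS})-\frac1N\Bigl[\sqrt{nm}\,\delta(f^2)-i_0(f^2)+r_{n,m}\Bigr]+\frac{R_h}N ,
\]
where $|r_{n,m}|\le m^2\varepsilon_s$ and $R_h$ obeys \eqref{bound}. In particular, $r_{n,m}\to0$ as $n\to\infty$ with $m$ fixed.
\end{theorem}

\begin{proof}
By Theorem \ref{main} and \eqref{deltaQ}, the formula holds with
\[
r_{n,m}=n\int_0^1\psi(p)\Bigl[Q(p)-\frac m{\sqrt{4\pi sp(1-p)}}\Bigr]dp .
\]
The function $\rho$ is decreasing, and $4sp(1-p)\ge s\min(p,1-p)$. Lemma \ref{local} therefore gives $|r_{n,m}|\le m^2\varepsilon_s$, with
\[
\varepsilon_s=C\int_0^{s/2}\bigl[\psi(t/s)+\psi(1-t/s)\bigr]\rho(t)\,dt .
\]
The density $f$ is bounded and continuous, and it tends to zero at both ends of its support, whether these are finite or infinite. Hence $\psi$ is bounded and tends to zero at $0$ and $1$. As $\rho$ is integrable on $(0,\infty)$, dominated convergence gives $\varepsilon_s\to0$.
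\end{proof}

Theorem \ref{rate} shows that, for fixed $m$ and large $n$, the leading term of $\Delta(f,n)$ is $\sqrt m$ times that of RSS with the same $n$. This agrees with the numerical results of NJK, in which PROS improves on RSS. Note that the constant $\Gamma$ in \eqref{bound} depends on the design.

\section{An illustrative example}

Let $f=F(1-F)$ be the standard logistic density, and take a perfect design with $n=2$. With $t=1-2F(x)$, we have $f=(1-t^2)/4$ and $g_1=-g_2=f\,(2w_1(F)-1)$. The last factor equals $t$ when $m=1$ and $(3t-t^3)/2$ when $m=2$. For RSS this gives $\Delta(f,2)=\frac14\int_0^1(1-t^2)t^2dt=1/30$. For $m=2$ it gives
\[
\Delta(f,2)=\frac1{16}\int_0^1(1-t^2)(3t-t^3)^2dt=\frac1{18},\qquad
\Gamma=\frac1{64}\int_0^1(1-t^2)(3-12t^2+5t^4)^2dt=\frac{47}{990}.
\]
Using $\P\{Y=Z\}$ in place of $Q$ in \eqref{deltaQ} would have given the impossible value $\Delta(f,2)=-5/126$. By Theorem \ref{main}, the design with $m=2$ satisfies
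\[
\frac1{18}-\frac{47}{990}\,h^2i_2(K)\le N\bigl[\MISE(\hat f_{\SRS})-\MISE(\hat f_{\PROS})\bigr]\le\frac1{18}
\]
for all $L$ and $h$, while the corresponding quantity for RSS is at most $1/30$. Hence the PROS estimate has a smaller MISE than the RSS estimate, for any number of cycles, whenever $h^2i_2(K)<22/47$.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Chen, Z. (1999). Density estimation using ranked-set sampling data. \emph{Environmental and Ecological Statistics}, 6, 135--146.

Dell, T. R. and Clutter, J. L. (1972). Ranked set sampling theory with order statistics background. \emph{Biometrics}, 28, 545--555.

Gin\'e, E. and Nickl, R. (2008). A simple adaptive estimator of the integrated square of a density. \emph{Bernoulli}, 14, 47--61.

Hatefi, A. and Jafari Jozani, M. (2015). Information content of partially rank-ordered set samples. arXiv:1504.07336.

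Hjort, N. L. and Ushakov, N. G. (1999). Upper bounds for the I-MSE and max-MSE of kernel density estimators. Available as arXiv:2602.20815.

McIntyre, G. A. (1952). A method for unbiased selective sampling, using ranked sets. \emph{Australian Journal of Agricultural Research}, 3, 385--390.

Nazari, S., Jafari Jozani, M. and Kharrati-Kopaei, M. (2014). Nonparametric density estimation using partially rank-ordered set samples with application in estimating the distribution of wheat yield. arXiv:1401.0967; \emph{Electronic Journal of Statistics}, 8, 738--761.

Ozturk, O. (2011). Sampling from partially rank-ordered sets. \emph{Environmental and Ecological Statistics}, 18, 757--779.

Silverman, B. W. (1986). \emph{Density Estimation for Statistics and Data Analysis}. Chapman and Hall, London.

Takahasi, K. and Wakimoto, K. (1968). On unbiased estimates of the population mean based on the sample stratified by means of ordering. \emph{Annals of the Institute of Statistical Mathematics}, 20, 1--31.

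Watson, G. S. and Leadbetter, M. R. (1963). On the estimation of the probability density, I. \emph{Annals of Mathematical Statistics}, 34, 480--491.

\endgroup

\end{document}
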